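# Norm Convergence of the Ball-Relaxed Split Equality Algorithm: A Three-Dimensional Counterexample and Its Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball-relaxed gradient-projection algorithm of Li, Liu and Gao converges weakly for a consistent split equality problem $x\in C$, $y\in Q$, $Ax=By$, where $C$ and $Q$ are level sets of strongly convex functions whose subdifferentials are bounded on bounded sets. We construct such a problem on which norm convergence fails. In it, $Q$ is a ball, $B$ is compact, and $C$ is an arbitrarily small perturbation of a ball in $\mathbb R^3$, given by a function that is locally $C^{1,\gamma}$ for every $\gamma<1$. Neither the dimension nor the exponent can be improved. If neither set is a single point, the algorithm converges in norm for all bounded $A$ and $B$ whenever $x$ or $y$ ranges over a space of dimension at most two, or both functions have locally Lipschitz gradients. As an application, the Landweber iteration for a consistent inclusion $By\in G$, with $G$ closed and convex, converges in norm when $\dim G\le2$ and can fail to do so when $\dim G=3$.

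## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's split equality problem (SEP) [1] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2], usually solved by Byrne's CQ algorithm [3]. Write $w=(x,y)$, $\Omega=C\times Q$ and $Mw=Ax-By$. The corresponding method for (1) is the projected Landweber iteration [4]

$$w_{n+1}=P_\Omega(w_n-\alpha_nM^*Mw_n). \tag{2}$$

Two refinements of such methods are common. López et al. [5] chose the stepsize without using an operator norm. For level sets

$$C=\{x\in H_1: c(x)\le0\},\qquad Q=\{y\in H_2: q(y)\le0\}, \tag{3}$$

Yang [6] replaced the sets by half-spaces containing them. When $c$ and $q$ are strongly convex with constants $\alpha$ and $\beta$, Yu, Zhan and Wang [7] used balls instead. At $w_n=(x_n,y_n)$ these balls are

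$$\begin{aligned}C_n&=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle+\tfrac\alpha2\|x-x_n\|^2\le0\},&&\xi_n\in\partial c(x_n),\\ Q_n&=\{y: q(y_n)+\langle\zeta_n,y-y_n\rangle+\tfrac\beta2\|y-y_n\|^2\le0\},&&\zeta_n\in\partial q(y_n).\end{aligned}\tag{4}$$

Li, Liu and Gao [8, Algorithm 3] combined the two refinements. We read their $Q_n$ as being built at $y_n$, as in (4). With $\Omega_n=C_n\times Q_n$ and

$$d_n=(I-P_{\Omega_n})w_n+M^*Mw_n,\qquad r_n=\big(\|(I-P_{\Omega_n})w_n\|^2+\|Mw_n\|^2\big)^{1/2}, \tag{5}$$

their method is

$$w_{n+1}=P_{\Omega_n}(w_n-\alpha_nd_n),\qquad \alpha_n=\rho_n\frac{r_n^2}{\|d_n\|^2}, \tag{6}$$

where $\rho_n$ stays in a compact subinterval of $(0,2)$. They proved weak convergence [8, Theorem 11]. We ask how far this can be improved to convergence in norm.

Earlier results point in both directions. Hundal [9] showed that alternating projections can converge only weakly. His example was simplified by Matoušková and Reich [10], and recently by Bauschke and Tung [11], who also adapted it to FISTA [12]. These examples rest on an infinite-dimensional cone. No such example for alternating projections exists if one of the two sets is finite dimensional, or if it is uniformly convex [13]. For CQ methods, norm or linear convergence is known under regularity assumptions on the problem, or under closed-range and regularity assumptions together [14, 15].

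We work under the following hypotheses.

- **(A1)** The functions $c$ and $q$ are real valued, continuous and strongly convex, and their subdifferentials are bounded on bounded sets.
- **(A2)** The solution set $S$ of (1) is nonempty.
- **(A3)** Each of $c$ and $q$ takes a negative value.

Given (A1) and (A2), hypothesis (A3) only excludes the case where $C$ or $Q$ is a single point. It does not involve $A$ or $B$.

Theorem 8 shows that (6) can fail to converge in norm when $H_1=\mathbb R^3$, $Q$ is a ball, and $c$ is the quadratic of a ball plus a perturbation of class $C^{1,\gamma}$ for all $\gamma<1$. We know of no earlier example in which a strongly convex body of finite dimension causes such a failure. Theorem 10 shows that the example is sharp in two respects: under (A1)–(A3), convergence is in norm if $\min\{\dim H_1,\dim H_2\}\le2$, and also if $\nabla c$ and $\nabla q$ are locally Lipschitz. No closed-range or regularity condition on the operators is needed.

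The proofs use several known ideas. Slow quarter turns through successive coordinate planes go back to Genel and Lindenstrauss [16] and Baillon [17], and a rapidly decaying height coordinate appears in [9]. What is added here is a way to drive all the turns through the same three coordinates. In the convergence proof, we compare iterates with an iterate of least residual, as Hanke, Neubauer and Scherzer [18] do. We also bound squared displacements by a summable loss, a strategy familiar from products of projections [19].

Section 2 collects the tools. Section 3 constructs the example and proves its sharpness. Section 4 applies both arguments to split feasibility problems with a finite-dimensional target set.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The closed ball with centre $x$ and radius $\rho$ is $\mathbb B(x,\rho)$. Products carry the Hilbert norm. A sequence $\{w_n\}$ is Fejér monotone with respect to a set if its distance to each point of that set is nonincreasing.

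**Lemma 1** (see [20]). *Let $K$ be a nonempty closed convex subset of a Hilbert space.*

1. *The projection $P_K$ is nonexpansive, and*
$$\langle P_Kx-x,\,z-P_Kx\rangle\ge0\qquad(z\in K). \tag{7}$$
2. *If $c$ is strongly convex with constant $\alpha$ and $\xi\in\partial c(x)$, then for all $z$,*
$$c(z)\ge c(x)+\langle\xi,z-x\rangle+\tfrac\alpha2\|z-x\|^2. \tag{8}$$
3. *A sequence that is Fejér monotone with respect to $K$ and has all its weak cluster points in $K$ converges weakly to a point of $K$.*

By (8), the sets (3) are bounded and are contained in the balls (4).

**Definition 2.** Let $K$ be a bounded closed convex subset of a Hilbert space $E$, with $0\in K$. Let $\mathcal A(K)$ be the set of continuous affine functions on $E$ that are nonnegative on $K$. We call $K$ *tame at $0$* if there are a continuous linear functional $\ell$, nonnegative on $K$, and a constant $\kappa\ge1$ such that each $g\in\mathcal A(K)$ admits a number $\lambda\ge0$ with

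$$|g(x)-\lambda\ell(x)|\le\tfrac12\lambda\ell(x)+\kappa g(0)\qquad(x\in K). \tag{9}$$

**Lemma 3.** *Such a set $K$ is tame at $0$ in each of the following cases:*

1. *$0$ is an interior point of $K$;*
2. *$\mathbb B(\rho e,\rho)\subseteq K\subseteq\mathbb B(Re,R)$ for a unit vector $e$ and some $0<\rho\le R$;*
3. *$E=\mathbb R^2$, $K$ has interior points, and $0$ is a boundary point that is not extreme.*

*Proof.* In case 1, choose $t>0$ with $-tK\subseteq K$. Then $0\le g(-tx)=(1+t)g(0)-tg(x)$ for $x\in K$, so (9) holds with $\ell=0$.

In case 3, the origin lies inside a boundary segment. Let $e$ be its inner unit normal. Then $K$ contains a half-disc $\{x:\|x\|\le\rho,\ \langle e,x\rangle\ge0\}$.

In cases 2 and 3, put $\ell(x)=\langle e,x\rangle$ and $x'=x-\ell(x)e$. Then $\ell\ge0$ on $K$, and for some $t>0$,

$$te\in K,\qquad z_\pm:=t\big(\tfrac12\ell(x)e\pm x'\big)\in K\quad\text{for all }x\in K.$$

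In case 3 this follows from boundedness. In case 2 take $t=\min\{\rho,\rho/(2R)\}$, and note that $\|z_\pm\|^2\le t^2\|x\|^2\le2Rt^2\ell(x)\le2\rho\,\ell(z_\pm)$.

Write $g=g(0)+\nu$ with $\nu$ linear, and put $\lambda=\max\{\nu(e),0\}$. Since $g(te)\ge0$ and $g(z_\pm)\ge0$,

$$|\nu(e)-\lambda|\le g(0)/t,\qquad|\nu(x')|\le\tfrac12\lambda\ell(x)+g(0)/t.$$

This gives (9) with $\kappa=1+(1+\sup_K\ell)/t$. □

**Lemma 4.** *Let $D$ be a pseudometric on $\{j,\dots,k\}$, let $\omega_i,l_i\ge0$, and let $\Delta>0$. Suppose that*

$$\sum_{j\le i<k}\omega_il_i\le\Delta,\qquad D(i,i+1)^2\le\Delta,\qquad\Big|D(m,n)^2-l_n\sum_{m\le i<n}\omega_i\Big|\le\Delta \tag{10}$$

*for $j\le i<k$ and $j\le m\le n\le k$. Then $D(j,k)\le9\sqrt\Delta$.*

*Proof.* Put $\omega=\sum_{j\le i<k}\omega_i$. The case $\omega=0$ is immediate. Otherwise, by the first inequality in (10), there is a largest $m\in[j,k)$ with $\omega l_m\le4\Delta$. The same inequality gives $\sum_{m<i<k}\omega_i\le\omega/4$. Therefore

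$$D(j,m)^2\le5\Delta,\qquad D(m+1,k)^2\le\tfrac14\omega l_k+\Delta\le\tfrac14D(j,k)^2+\tfrac54\Delta.$$

By the triangle inequality, $D(j,k)\le\tfrac12D(j,k)+(1+\tfrac32\sqrt5)\sqrt\Delta$, which proves the claim. □

## 3. The Example Constructed and Its Sharpness Proved

Hypotheses (A1)–(A3) are in force in this section. We treat a class of methods that contains (6).

**Algorithm 1.** Fix $\varepsilon\in(0,1)$ and $w_0=(x_0,y_0)$. Given $w_n$, choose $\xi_n\in\partial c(x_n)$, $\zeta_n\in\partial q(y_n)$ and closed convex sets with

$$\begin{aligned}C&\subseteq C_n\subseteq\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\\ Q&\subseteq Q_n\subseteq\{y:q(y_n)+\langle\zeta_n,y-y_n\rangle\le0\}.\end{aligned}\tag{11}$$

Define $d_n$ and $r_n$ by (5), and put $w_{n+1}=P_{\Omega_n}(w_n-\alpha_nd_n)$, where

$$\alpha_n\ge\varepsilon,\qquad\alpha_n\|d_n\|^2\le(2-\varepsilon)r_n^2. \tag{12}$$

If $r_n=0$, then $w_n\in S$ and the sequence is constant from then on.

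Condition (11) allows the balls (4), the half-spaces, and the sets $C$ and $Q$ themselves. Since $\|d_n\|^2\le(1+\|M\|^2)r_n^2$, the stepsize in (6) satisfies (12) for a suitable $\varepsilon$. The iteration (2), started in $\Omega$ with a constant stepsize in $(0,2/\|M\|^2)$, is also included.

The first lemma recovers the weak convergence theorem of [8], together with an estimate for approximate solutions.

**Lemma 5.** *Let $\{w_n\}$ be generated by Algorithm 1. For every $z\in\Omega$,*

$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\alpha_nr_n\big(\varepsilon r_n-2\|Mz\|\big). \tag{13}$$

*The series $\sum\alpha_nr_n^2$ and $\sum\|w_{n+1}-w_n\|^2$ converge, and $r_n\to0$. If $\|w_n\|\le R$, then*

$$\max\{c(x_n),\,q(y_n),\,\operatorname{dist}(w_n,\Omega)\}\le\kappa(R)\,r_n, \tag{14}$$

*where $\kappa(R)$ depends only on $c$, $q$ and $R$. Finally, $\{w_n\}$ converges weakly to a point of $S$.*

*Proof.* By (7), $\langle d_n,w_n-z\rangle\ge r_n^2-r_n\|Mz\|$. Expanding $\|w_n-\alpha_nd_n-z\|^2$ and using (12) gives (13). Taking $z\in S$, we get Fejér monotonicity and $\sum\alpha_nr_n^2<\infty$, so $r_n\to0$. Moreover,

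$$\|w_{n+1}-w_n\|\le r_n+\alpha_n\|d_n\|, \tag{15}$$

and hence $\|w_{n+1}-w_n\|^2\le(4+2/\varepsilon)\alpha_nr_n^2$.

The bound (14) is standard; compare [15, Example 2.10]. By (11), $c(x_n)\le\|\xi_n\|r_n$. Fix $x^\circ$ with $c(x^\circ)<0$. Convexity on the segment from $x_n$ to $x^\circ$ gives

$$\operatorname{dist}(x_n,C)\le\frac{\|x_n-x^\circ\|}{|c(x^\circ)|}\max\{c(x_n),0\}.$$

The same estimates hold for $q$, and (14) follows from (A1). Thus $\operatorname{dist}(w_n,\Omega)\to0$ and $Mw_n\to0$. Every weak cluster point therefore lies in $S$, and Lemma 1 applies. □

We now construct the example. Let $Y$ be a Hilbert space with orthonormal basis $\{e_k\}_{k\ge2}\cup\{v_j\}_{j\ge8}$. For $j\ge8$, let $k=k(j)$ be the integer with $k^3\le j<(k+1)^3$. Put $N_k=(k+1)^3-k^3$ and

$$u_j=\cos\theta_j\,e_k+\sin\theta_j\,e_{k+1},\qquad\theta_j=\frac{\pi(j-k^3)}{2N_k},$$

$$s_j=j^{-4/3},\qquad\eta_k=2^{-(k+1)^6},\qquad\tau_j=2^{-j^2}\eta_{k(j)}.$$

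The unit vectors $u_j$ turn from $e_k$ to $e_{k+1}$ in $N_k$ equal steps, and $u_j\rightharpoonup0$. The difference $u_j-u_{j+1}$ lies in the span of $e_k$ and $e_{k+1}$. Its $e_k$-coordinate is in $[0,1]$, and its $e_{k+1}$-coordinate is in $[-1,0]$.

For $i>j$ we have $\langle u_j-u_{j+1},u_i\rangle\le0$. This follows from monotonicity of the cosine if $k(i)=k$, and from the signs of the coordinates otherwise. For $i=j$ the inner product is $1-\cos(\pi/(2N_k))$, and $N_k\ge2(k+1)^2\ge2j^{2/3}$. Hence

$$\langle u_j-u_{j+1},u_i\rangle\le s_j/2\qquad(i\ge j). \tag{16}$$

In $\mathbb R^3$, put $f=(0,0,1)$, and let $f_k=(1,0,0)$ for even $k$ and $f_k=(0,1,0)$ for odd $k$. Define a bounded operator $T:Y\to\mathbb R^3$ and linear functionals $\ell_j$ on $\mathbb R^3$ by

$$Te_k=\eta_kf_k,\qquad Tv_j=\tau_jf,\qquad\ell_j(x)=\sum_{i=k(j)}^{k(j)+1}\frac{\langle u_j-u_{j+1},e_i\rangle}{\eta_i}\langle x,f_i\rangle.$$

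Let $Y_j$ be the closed span of $\{e_i:i\ge k(j)\}\cup\{v_i:i\ge j\}$. With $k=k(j)$, we have $\sum_{i\ge k+2}\eta_i/\eta_{k+1}\le2\cdot2^{-6j}\le s_j/2$ and $\sum_{i\ge j}\tau_i\le2\tau_j$. Therefore

$$|\ell_j(Ty)-\langle u_j-u_{j+1},y\rangle|\le\tfrac12s_j\|y\|,\qquad|\langle Ty,f\rangle|\le2\tau_j\|y\|\qquad(y\in Y_j). \tag{17}$$

Thus, on $Y_j$, the first two coordinates of $Ty$ nearly determine the two coordinates of $y$ involved in the current turn.

Let $\psi(t)=0$ for $t\le0$, $\psi(t)=t^2/2$ for $0\le t\le1$, and $\psi(t)=t-1/2$ for $t\ge1$. This function is convex, and $t-1/2\le\psi(t)\le\max\{t,0\}$. For an integer $J\ge8$, define

$$\varphi_J(x)=\sum_{j\ge J}\tau_j\,\psi\Big(\frac{\ell_j(x)}{s_j}-1\Big),\qquad c(x)=\|x-f\|^2-1+\varphi_J(x),\qquad C=\{c\le0\}. \tag{18}$$

Finally, we need an operator that forces approximate solutions to lie near $Y_j$. Consider the bounded linear functionals

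$$m_j(x)=\ell_j(x)-\frac{2s_j}{\tau_j}\langle x,f\rangle,\qquad F_j(y)=\langle u_j-u_{j+1},y\rangle-m_j(Ty).$$

Put $\delta_7=1$, and choose $0<\delta_j\le\delta_{j-1}/2$ recursively so that

$$j\delta_j\big(\|m_j\|+\|F_j\|/\delta_{j-1}\big)\le s_j/2. \tag{19}$$

Define $W:Y\to Y$ by $Wv_j=\delta_jv_j$ and $We_k=\delta_{(k+1)^3-1}e_k$. This operator is compact, injective and independent of $J$. It satisfies

$$\|Wy\|\le\delta_j\|y\|\quad(y\in Y_j),\qquad\|Wy\|\ge\delta_{j-1}\operatorname{dist}(y,Y_j)\quad(y\in Y). \tag{20}$$

**Lemma 6.** *The construction has the following properties.*

1. *The function $\varphi_J$ is nonnegative, convex and differentiable. For every $\gamma\in(0,1)$, its gradient is bounded and $\gamma$-Hölder continuous, with both constants tending to $0$ as $J\to\infty$. The function $c$ is strongly convex with constant $2$, and $c(0)=0$, $c(f)=-1$.*
2. *The points $z_j=u_j+s_jv_j$ satisfy $Tz_j\in C$, $\|Tz_j\|\le s_j$ and $\|Wz_j\|\le2\delta_j$.*
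3. *If $j\ge J$, $\|y\|\le2$ and $\operatorname{dist}(Ty,C)+\|Wy\|\le j\delta_j$, then $\langle u_j-u_{j+1},y\rangle\le11s_j$.*

*Proof.* (1) Put $L_j=2/(s_j\eta_{k+1})$ with $k=k(j)$, so that $\|\ell_j\|/s_j\le L_j$. We have $0\le\psi'\le1$ and $|\psi'(t)-\psi'(t')|\le|t-t'|^\gamma$. So the gradient of the $j$th term of $\varphi_J$ is bounded by $\tau_jL_j$ and has Hölder constant at most $\tau_jL_j^{1+\gamma}$. Since $\tau_j\le2^{-2k^6}$ and $\log_2L_j=k^6+O(k^5)$,

$$\sum_j\tau_jL_j^{1+\gamma}\le\sum_kN_k\,2^{-(1-\gamma)k^6+O(k^5)}<\infty.$$

Every term of $\varphi_J$ is convex, nonnegative, and zero at $0$ and at $f$. The assertions follow.

(2) Fix $i\ge8$ and put $h=s_i\tau_i$. Then $Tz_i=Tu_i+hf$ and $\ell_j(Tz_i)=\ell_j(Tu_i)$. For $j\le i$ we have $u_i\in Y_j$, so (16) and (17) give $\ell_j(Tu_i)\le s_j$. These terms of $\varphi_J(Tz_i)$ vanish.

The coordinates of $Tu_i$ lie in $[0,\eta_{k(i)}]$. Hence $\ell_j(Tu_i)\le\eta_{k(i)}/\eta_{k(j)}$ for $j>i$, and

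$$\varphi_J(Tz_i)\le\eta_{k(i)}\sum_{j>i}j^{4/3}2^{-j^2}\le\tau_i(i+1)^{4/3}2^{-2i}\le h/2.$$

Also $\eta_{k(i)}\le2^{-(i+1)^2}$, so $\|Tu_i\|^2\le\eta_{k(i)}^2\le2^{-2i-1}\tau_i\le h/2$. Consequently

$$c(Tz_i)\le h/2+h^2-2h+h/2\le0.$$

Further, $\|Tz_i\|\le\eta_{k(i)}+h\le s_i$. Since $z_i\in Y_i$, (20) gives $\|Wz_i\|\le2\delta_i$.

(3) For $x\in C$ and $j\ge J$,

$$\tau_j\big(\ell_j(x)/s_j-\tfrac32\big)\le\varphi_J(x)\le2\langle x,f\rangle.$$

Thus $m_j\le\frac32s_j$ on $C$. By (17), the restriction of $F_j$ to $Y_j$ has norm at most $\frac92s_j$. For $\|y\|\le2$ we obtain

$$\begin{aligned}\langle u_j-u_{j+1},y\rangle&=m_j(Ty)+F_j(y)\\&\le\tfrac32s_j+\|m_j\|\operatorname{dist}(Ty,C)+9s_j+\|F_j\|\operatorname{dist}(y,Y_j).\end{aligned}$$

By (19) and (20), the two distance terms add up to at most $s_j/2$. □

The next lemma shows that a sequence which is Fejér monotone with respect to approximate solutions must follow the turns. No iterate has to be computed.

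**Lemma 7.** *Fix $J\ge8$ and $\kappa\ge1$. There is $m\ge J$ with the following property. Let $w_n=(x_n,y_n)$ and $Z_j$ be points of $\mathbb R^3\times Y$ such that $\|w_n\|$ is nonincreasing,*

$$\|w_0-(0,u_m)\|\le\tfrac14,\qquad\|Z_j-(0,u_j)\|\le2s_j\quad(j\ge m).$$

*Suppose that there are numbers $r_n\ge0$ with $r_n\to0$ such that*

- *(a) $\operatorname{dist}(Ty_n,C)+\|Wy_n\|\le\kappa r_n$ for all $n$;*
- *(b) $\|w_{n+1}-Z_j\|\le\|w_n-Z_j\|$ whenever $j\ge m$ and $r_n>\kappa\delta_j$.*

*Then $\|w_n\|\ge1/2$ for all $n$.*

*Proof.* Choose $m\ge\max\{J,\kappa^2\}$ with

$$(\tfrac14+2s_m)^2+46\sum_{j\ge m}s_j\le\tfrac19.$$

For $j\ge m$, let $n_j$ be the first index with $r_{n_j}\le\kappa\delta_j$. These indices are nondecreasing. We have $\|w_n\|\le2$, so (a) and Lemma 6(3) give $\langle u_j-u_{j+1},y_{n_j}\rangle\le11s_j$. Hence $\langle w_{n_j},Z_j-Z_{j+1}\rangle\le19s_j$. Also $\|Z_{j+1}\|^2-\|Z_j\|^2\le8s_j$. By (b),

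$$\begin{aligned}\|w_{n_{j+1}}-Z_{j+1}\|^2&\le\|w_{n_j}-Z_{j+1}\|^2\\&=\|w_{n_j}-Z_j\|^2+2\langle w_{n_j},Z_j-Z_{j+1}\rangle+\|Z_{j+1}\|^2-\|Z_j\|^2\\&\le\|w_{n_j}-Z_j\|^2+46s_j.\end{aligned}$$

Again by (b), $\|w_{n_m}-Z_m\|\le\|w_0-Z_m\|\le\frac14+2s_m$. So $\|w_{n_j}-Z_j\|\le\frac13$ for all $j\ge m$, and therefore $\langle y_{n_j},u_j\rangle\ge\frac12$. Since $u_j\rightharpoonup0$, the indices $n_j$ are unbounded. Monotonicity of $\|w_n\|$ finishes the proof. □

**Theorem 8.** *Fix $J\ge8$. Let $H_1=\mathbb R^3$, $H_2=Y$ and $H_3=\mathbb R^3\times Y$. Let $c$ be given by (18), and put*

$$q(y)=\|y\|^2-4,\qquad Ax=(x,0),\qquad By=(Ty,Wy). \tag{21}$$

*Then (A1)–(A3) hold, $B$ is compact, and $S=\{(0,0)\}$. For every $\varepsilon\in(0,1)$ there is a unit vector $u\in Y$ such that every sequence generated by Algorithm 1 with this $\varepsilon$ and with $\|w_0-(0,u)\|\le1/4$ satisfies*

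$$w_n\rightharpoonup0,\qquad\|w_n\|\ge\tfrac12\quad\text{for all }n.$$

*Proof.* Hypotheses (A1) and (A3) follow from Lemma 6(1), and $B$ is compact because $T$ and $W$ are. The point $(0,0)$ is a solution, and it is the only one because $W$ is injective.

Put $\kappa=\max\{\kappa(2)+2,\,4/\varepsilon\}$, take $m$ from Lemma 7, and let $u=u_m$. By Lemma 5, $w_n\rightharpoonup0$, $r_n\to0$, and $\|w_n\|$ is nonincreasing and at most $2$. Since $Mw_n=(x_n-Ty_n,-Wy_n)$, (14) gives

$$\operatorname{dist}(Ty_n,C)+\|Wy_n\|\le\operatorname{dist}(x_n,C)+2\|Mw_n\|\le\kappa r_n.$$

This is condition (a). Put $Z_j=(Tz_j,z_j)$. By Lemma 6(2), $Z_j\in\Omega$, $\|Z_j-(0,u_j)\|\le2s_j$ and $\|MZ_j\|\le2\delta_j$. So (13) gives condition (b), and Lemma 7 applies. □

We turn to sharpness. The next proposition is stated abstractly because it is used again in Section 4.

**Proposition 9.** *Let $L:X\to E$ and $N:X\to F$ be bounded linear operators between real Hilbert spaces. Let $K\subseteq E$ be bounded, closed and convex, with $0\in K$. Assume either that $K$ is tame at $0$, or that $\dim E\le2$ and $K$ has interior points in $E$.*

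*Let $w_n\rightharpoonup0$ in $X$, with $\|w_n\|$ nonincreasing and*

$$w_{n+1}-w_n=L^*\nu_n+N^*\mu_n+\chi_n.$$

*Suppose that there are positive numbers $t_n\to0$ and a summable sequence $\{\sigma_n\}$ such that*

$$\begin{gathered}\|Nw_n\|+\operatorname{dist}(Lw_n,K)\le t_n,\qquad t_n(\|\nu_n\|+\|\mu_n\|)+\|\chi_n\|\le\sigma_n,\\ \langle\nu_n,x\rangle\ge-\sigma_n\quad(x\in K).\end{gathered}\tag{22}$$

*Then $w_n\to0$.*

*Proof.* Suppose not. After rescaling and discarding initial terms, we may assume that $\|w_n\|\to1$ and $\|w_n\|^2\le5/4$. We may also assume $\sigma_n>0$.

*Step 1: expressing distances through affine functions on $K$.* Put $n_0=0$, and let $n_{j+1}$ be the first $n>n_j$ with $t_n\le t_{n_j}$. Define

$$p_j=w_{n_j},\qquad x_j=P_KLp_j,\qquad g_j(x)=\sum_{n_j\le n<n_{j+1}}\big(\langle\nu_n,x\rangle+2\sigma_n\big).$$

Then $x_j\rightharpoonup0$ and $g_j\in\mathcal A(K)$. If $n_j\le n<n_{j+1}$ and $k\ge j$, then $t_{n_k}\le t_n$. So (22) gives $|\langle w_{n+1}-w_n,p_k\rangle-\langle\nu_n,x_k\rangle|\le2\sigma_n$. Summing over $n$,

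$$0\le g_j(x_k)-\langle p_{j+1}-p_j,p_k\rangle\le2g_j(0)\qquad(k\ge j). \tag{23}$$

Put

$$b_j=2g_j(0)+\tfrac12\big(\|p_j\|^2-\|p_{j+1}\|^2\big),\qquad b[j,k)=\sum_{j\le i<k}b_i,\qquad D(j,k)=\frac{\|p_j-p_k\|}{\sqrt2}.$$

The numbers $b_j$ are positive and summable. Since $\|p_{j+1}\|\le\|p_j\|$, we have $\langle p_{j+1}-p_j,p_j\rangle\le-D(j,j+1)^2$. Taking $k=j$ in (23), we get

$$g_j(0)\le b_j,\qquad g_j(x_j)\le b_j,\qquad D(j,j+1)^2\le b_j. \tag{24}$$

The identity $D(j,k)^2=\langle p_k-p_j,p_k\rangle+\frac12(\|p_j\|^2-\|p_k\|^2)$ and (23) also give

$$\Big|D(j,k)^2-\sum_{j\le i<k}g_i(x_k)\Big|\le b[j,k)\qquad(j\le k). \tag{25}$$

Let $\kappa$ be the constant in (9) if $K$ is tame at $0$, and let $\kappa=1$ otherwise. Discard initial indices $j$ and renumber, so that $\sum_jb_j\le1/(8\kappa)$. Put $h_k=\sum_{i<k}g_i$. These affine functions are nonnegative on $K$ and nondecreasing in $k$ there. Since $D(0,k)^2\to(\|p_0\|^2+1)/2\in[1,9/8]$, (25) shows that for all large $k$,

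$$h_k(0)\le\frac1{8\kappa},\qquad\frac34\le h_k(x_k)\le2. \tag{26}$$

*Step 2: the tame case.* Let $\lambda_i$ correspond to $g_i$ in (9), and put $\Lambda_k=\sum_{i<k}\lambda_i$. By (9) and (26), $\frac34\le\frac32\Lambda_k\ell(x_k)+\frac18$. So $\Lambda_k\ell(x_k)\ge\frac13$ for large $k$. By (9) and (24), $\lambda_k\ell(x_k)\le4\kappa b_k$. Hence, for large $k$,

$$\Lambda_{k+1}\le(1+12\kappa b_k)\Lambda_k.$$

Thus $\{\Lambda_k\}$ is bounded. As $\ell(x_k)\to0$, this contradicts $\Lambda_k\ell(x_k)\ge\frac13$.

Lemma 3 shows that $K$ is tame at $0$ when $\dim E\le1$, and also when $\dim E=2$ and $0$ is not extreme. It remains to treat the case where $E=\mathbb R^2$ and $0$ is an extreme point of $K$. Here $x_k\to0$.

*Step 3: chords of $K$.* Let $S_k=h_k-h_k(0)$ be the linear part of $h_k$. By (26), $\|S_k\|\to\infty$. Fix a disc $\mathbb B(v,\rho)\subseteq K$. Since $h_k\ge0$ on it, $h_k(v)\ge\rho\|S_k\|$. From now on, all indices are so large that (26) holds and $S_k(v)\ge2$.

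The line $h_k=\frac12$ misses $0$ and meets the interior of $K$. It cuts $K$ in a chord $[a_k^-,a_k^+]$, whose endpoints we label so that $\det(a_k^-,a_k^+)>0$. Note that $S_k(a_k^\pm)\in[\frac38,\frac12]$. Let $\Gamma_k$ be the convex cone generated by $a_k^-$ and $a_k^+$.

Every $x\in K$ with $h_k(x)\ge\frac12$ lies in $\Gamma_k$, because $[0,x]$ meets the chord. So $x_k\in\Gamma_k$, the point $v$ is interior to $\Gamma_k$, and $\Gamma_j\subseteq\Gamma_k$ for $j\le k$. For $j\le k$ and either sign, it follows that

$$a_j^\pm=sa_k^\pm+tv\qquad\text{with }s>0,\ t\ge0.$$

We claim that $s\ge\frac12$. Indeed, $-\frac18\le S_j(a_k^\pm)\le S_j(a_j^\pm)$. If $s<\frac12$, applying $S_j$ gives $0<t<\frac12$. Then $a_j^\pm$ is a convex combination of $0$, $a_k^\pm$ and $v$ with positive weight on $v$, which is impossible for a boundary point.

We can therefore write

$$a_k^\pm=\theta a_j^\pm-\tau v,\qquad\theta=\frac{\det(a_k^\pm,v)}{\det(a_j^\pm,v)}\in(0,2],\qquad0\le\tau\le\kappa_0,$$

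where $\kappa_0=3\max_{x\in K}\|x\|/\|v\|$. Applying any $g\in\mathcal A(K)$ gives

$$g(a_k^\pm)\le2g(a_j^\pm)+(1+\kappa_0)g(0)\qquad(j\le k). \tag{27}$$

Applying $S_j$ gives $\theta S_j(a_j^\pm)\ge S_j(a_k^\pm)=S_j(a_j^\pm)-(h_k-h_j)(a_k^\pm)$. Hence

$$\frac{\det(a_k^\pm,v)}{\det(a_j^\pm,v)}\ge1-3(h_k-h_j)(a_k^\pm)\qquad(j\le k). \tag{28}$$

Let $\tilde x_k$ be the point where $[0,x_k]$ meets the chord. It is a convex combination of $a_k^-$ and $a_k^+$. Say that $k$ has *type $\pm$* if the weight of $a_k^\pm$ is at least $\frac12$. Every index has at least one type. If $k$ has type $\pm$, then

$$g(a_k^\pm)\le2g(\tilde x_k)\le2\big(g(x_k)+g(0)\big)\qquad(g\in\mathcal A(K)). \tag{29}$$

Reversing the orientation if necessary, we may assume that infinitely many indices have type $+$.

*Step 4: the displacement over a run of type $-$.* Suppose that $j<k$ and every $i\in[j,k)$ has type $-$. By (24) and (29), $g_i(a_i^-)\le4b_i$. By (27),

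$$g_i(a_k^-)\le\kappa_1b_i\qquad(j\le i<k),\qquad\text{where }\kappa_1=9+\kappa_0.$$

Thus $S_j(a_k^-)\ge\frac38-\kappa_1b[j,k)\ge\frac14$ once $j$ is large, regardless of $k$.

The functional $\ell(x)=\det(a_k^-,x)$ vanishes at $a_k^-$ and is nonnegative on $\Gamma_k$. In particular, $S_j$ and $\ell$ are linearly independent, so we can write

$$g_i-g_i(0)=\omega_i'S_j+\omega_i\ell\qquad(j\le i<k).$$

Evaluation at $a_k^-$ gives $|\omega_i'|\le4\kappa_1b_i$. For $j\le n\le k$, we have $0\le h_j(x_n)\le h_n(x_n)\le2$, so $|S_j(x_n)|\le2$. Therefore

$$|g_i(x_n)-\omega_i\ell(x_n)|\le(1+8\kappa_1)b_i.$$

Both $g_i(x_n)$ and $\ell(x_n)$ are nonnegative, so this remains true when $\omega_i$ is replaced by $\max\{\omega_i,0\}$. By (24) and (25), Lemma 4 now applies with $l_n=\ell(x_n)$ and $\Delta=(2+8\kappa_1)b[j,k)$. We conclude that

$$D(j,k)^2\le81(2+8\kappa_1)\,b[j,k). \tag{30}$$

*Step 5: the contradiction.* Let $j<k$ be large consecutive indices of type $+$. All indices strictly between them have type $-$. By (24), (30) and the triangle inequality, $D(j,k)^2\le\kappa_2b[j,k)$, with $\kappa_2$ independent of $j$ and $k$. Now (25), together with (29) for $g=h_k-h_j$, gives $(h_k-h_j)(a_k^+)\le2(\kappa_2+2)b[j,k)$. By (28),

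$$\frac{\det(a_k^+,v)}{\det(a_j^+,v)}\ge1-6(\kappa_2+2)\,b[j,k).$$

Multiply these inequalities over consecutive pairs, starting far enough out. Since $\sum b_i<\infty$, the points $a_k^+$ stay away from $0$ along the indices of type $+$.

Along these indices, $\tilde x_k\to0$ and $a_k^+$ has weight at least $\frac12$ in $\tilde x_k$. By compactness, $0$ is a convex combination of two points of $K$ that gives weight at least $\frac12$ to a nonzero point. This contradicts the extremality of $0$. □

**Theorem 10.** *Assume (A1)–(A3). Let $w_n=(x_n,y_n)$ be generated by Algorithm 1, with weak limit $\bar w=(\bar x,\bar y)$.*

1. *If $\dim H_1\le2$, or if $c$ has a locally Lipschitz gradient, then $y_n\to\bar y$.*
2. *If $\dim H_2\le2$, or if $q$ has a locally Lipschitz gradient, then $x_n\to\bar x$.*

*In particular, $w_n\to\bar w$ if $\min\{\dim H_1,\dim H_2\}\le2$, or if both $c$ and $q$ have locally Lipschitz gradients.*

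*Proof.* By symmetry, and since weak and norm convergence agree in finite dimensions, it suffices to prove the first assertion. We may assume $r_n>0$ for all $n$.

Suppose first that $q(\bar y)=0$, and take $\zeta\in\partial q(\bar y)$. By (8),

$$\tfrac\beta2\|y_n-\bar y\|^2\le q(y_n)-\langle\zeta,y_n-\bar y\rangle.$$

By (14), the upper limit of the right-hand side is at most $0$, so $y_n\to\bar y$.

Suppose now that $q(\bar y)<0$, so that $\mathbb B(\bar y,\rho)\subseteq Q$ for some $\rho>0$. We apply Proposition 9 to $w_n-\bar w$, with

$$L(x,y)=x,\qquad N=M,\qquad K=C-\bar x.$$

We first check the assumption on $K$. By (A3), $K$ has interior points, which settles the case $\dim H_1\le2$. Let $\nabla c$ be locally Lipschitz. If $c(\bar x)<0$, Lemma 3(1) applies. If $c(\bar x)=0$, then $\nabla c(\bar x)=-\gamma e$ for a unit vector $e$ and some $\gamma>0$, by (A3). Inequality (8) gives $K\subseteq\mathbb B(\gamma e/\alpha,\gamma/\alpha)$. The bound $c(\bar x+x)\le-\gamma\langle e,x\rangle+O(\|x\|^2)$ near $0$ gives $\mathbb B(\rho'e,\rho')\subseteq K$ for small $\rho'>0$. So Lemma 3(2) applies.

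We next check (22). Put $w_n'=w_n-\alpha_nd_n$. Then

$$w_{n+1}-w_n=\pi_n-\alpha_nM^*Mw_n,\qquad\pi_n=\alpha_n(P_{\Omega_n}w_n-w_n)+(w_{n+1}-w_n').$$

By (12), (15) and $\|d_n\|^2\le(1+\|M\|^2)r_n^2$, we have $\|\pi_n\|=O(\alpha_nr_n)$. For $z\in\Omega$, two applications of (7) give

$$\langle\pi_n,z-w_n\rangle\ge\langle w_{n+1}-w_n',w_{n+1}-w_n\rangle\ge-\tfrac14\alpha_n^2\|d_n\|^2\ge-\alpha_nr_n^2.$$

Since $M\bar w=0$, we also have $\langle\pi_n,w_n-\bar w\rangle\ge\langle w_{n+1}-w_n,w_n-\bar w\rangle$. Adding these inequalities,

$$\langle\pi_n,z-\bar w\rangle\ge-\sigma_n'\qquad(z\in\Omega), \tag{31}$$

where

$$\sigma_n'=\alpha_nr_n^2+\tfrac12\|w_{n+1}-w_n\|^2+\tfrac12\big(\|w_n-\bar w\|^2-\|w_{n+1}-\bar w\|^2\big).$$

By Lemma 5, this sequence is nonnegative and summable.

Write $\pi_n=(\nu_n,\nu_n')$. Taking $z=(x,\bar y)$ with $x\in C$ in (31) gives $\langle\nu_n,\cdot\rangle\ge-\sigma_n'$ on $K$. Taking $z=(\bar x,y)$ with $y\in\mathbb B(\bar y,\rho)$ gives $\|\nu_n'\|\le\sigma_n'/\rho$. With $R=\sup_n\|w_n\|$, put

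$$\mu_n=-\alpha_nMw_n,\qquad\chi_n=(0,\nu_n'),\qquad t_n=(1+\kappa(R))r_n.$$

Then (22) holds with $\sigma_n$ a constant multiple of $\sigma_n'$. Proposition 9 gives $w_n\to\bar w$. □

**Corollary 11.** *Fix nonzero real Hilbert spaces $H_1$ and $H_2$, and a sequence $\{\rho_n\}$ in a compact subinterval of $(0,2)$. The method (4)–(6) converges in norm for every problem satisfying (A1)–(A3), with any $H_3$ and from any starting point, if and only if both spaces are finite dimensional or one of them has dimension at most two.*

*Proof.* Sufficiency follows from Lemma 5 and Theorem 10. For necessity, we may assume by symmetry that $\dim H_1\ge3$ and $\dim H_2=\infty$. Regard $\mathbb R^3$ and $Y$ as subspaces of $H_1$ and $H_2$. Extend $\varphi_J$, $A$ and $B$ by composing with the orthogonal projections onto these subspaces, and keep the formulas for $c$ and $q$.

At a point of $\mathbb R^3\times Y$, the balls (4) have the same centres and radii as before. The iterates started there are therefore those of Theorem 8. □

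*Remark 12.* The operators in Theorem 8 do not depend on $J$. If $\varphi_J$ is deleted from (18), both sets become balls, and Theorem 10 gives norm convergence from every starting point. So, for each $\gamma<1$, norm convergence can be destroyed by a perturbation whose gradient is arbitrarily small in the $\gamma$-Hölder norm. This cannot happen for $\gamma=1$. The problem in Theorem 8 is the same for all relaxations and all stepsizes. Only the ball of starting points depends on $\varepsilon$.

## 4. Application in the Split Feasibility Problem

Consider the split feasibility problem with no constraint on the unknown:

$$\text{find }y\in H_2\quad\text{with}\quad By\in G, \tag{32}$$

where $G\subseteq H_3$ is closed and convex. No strong convexity is assumed here, and $\dim G$ denotes the dimension of the affine hull of $G$. The CQ algorithm for (32) is the following Landweber iteration.

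**Algorithm 2.** Fix $\varepsilon\in(0,1)$ and $y_0\in H_2$. Put

$$d_n=B^*(I-P_G)By_n,\qquad r_n=\operatorname{dist}(By_n,G),\qquad y_{n+1}=y_n-\alpha_nd_n, \tag{33}$$

where $\alpha_n$ satisfies (12).

This covers constant stepsizes in $(0,2/\|B\|^2)$, and the stepsizes $\rho_nr_n^2/\|d_n\|^2$ of [5] with $\rho_n$ in a compact subinterval of $(0,2)$. For a one-point set $G$ and a constant stepsize, norm convergence is classical. We can now determine the dimensions for which it persists.

**Theorem 13.**

1. *If (32) has a solution and $\dim G\le2$, then every sequence generated by Algorithm 2 converges in norm to a solution.*
2. *There are a compact operator $B$ and a compact convex set $G$ with $\dim G=3$ for which $0$ is the only solution of (32) and the following holds. For each $\varepsilon\in(0,1)$ there is a ball of starting points from which every sequence generated by Algorithm 2 converges weakly to $0$ and satisfies $\|y_n\|\ge1/2$ for all $n$.*

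*Proof.* For every $z\in H_2$, (7) gives $\langle d_n,y_n-z\rangle\ge r_n^2-r_n\operatorname{dist}(Bz,G)$. Hence

$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2-\alpha_nr_n\big(\varepsilon r_n-2\operatorname{dist}(Bz,G)\big). \tag{34}$$

For a consistent problem it follows, as in Lemma 5, that the sequence is Fejér monotone, that $\sum\alpha_nr_n^2<\infty$, and that $y_n$ converges weakly to a solution $\bar y$.

(1) We may assume $r_n>0$ for all $n$. Put $G_0=G-B\bar y$, let $E$ be its span, and define

$$w_n=y_n-\bar y,\qquad L=P_EB,\qquad N=(I-P_E)B.$$

Let $K=G_0\cap\mathbb B(0,R)$, where $R>\sup_n\|Lw_n\|$. This set has interior points in $E$. Since $0\in G_0\subseteq E$, we have $P_{G_0}Bw_n=P_KLw_n$. Thus $r_n^2=\operatorname{dist}(Lw_n,K)^2+\|Nw_n\|^2$, and

$$w_{n+1}-w_n=L^*\nu_n+N^*\mu_n,\qquad\nu_n=\alpha_n(P_KLw_n-Lw_n),\quad\mu_n=-\alpha_nNw_n.$$

Both $\|\nu_n\|$ and $\|\mu_n\|$ are at most $\alpha_nr_n$. For $x\in K$, (7) and (12) give

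$$\langle\nu_n,x\rangle\ge\langle\nu_n,Lw_n\rangle\ge\langle w_{n+1}-w_n,w_n\rangle\ge-\tfrac12\big(\|w_n\|^2-\|w_{n+1}\|^2\big)-\alpha_nr_n^2.$$

So (22) holds with $t_n=2r_n$, $\chi_n=0$ and $\sigma_n=4\alpha_nr_n^2+\frac12(\|w_n\|^2-\|w_{n+1}\|^2)$. Proposition 9 gives $y_n\to\bar y$.

(2) Take $B$ from (21) and $G=C\times\{0\}$, with $C$ from (18). The only solution is $0$, and

$$r_n^2=\operatorname{dist}(Ty_n,C)^2+\|Wy_n\|^2.$$

By Lemma 6(2), $\operatorname{dist}(Bz_j,G)\le2\delta_j$. Apply Lemma 7 with $\kappa=4/\varepsilon$, $w_n=(0,y_n)$ and $Z_j=(0,z_j)$. Condition (a) follows from the formula for $r_n$, and condition (b) from (34). Hence $\|y_n\|\ge\frac12$ for all $n$ whenever $\|y_0-u_m\|\le\frac14$. □
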